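# Universal Broadening of Zero Modes without Haar Invariance: Sparse Matrices with Independent Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of zero modes is known to broaden into a finite Gaussian ensemble if the modes are Haar distributed relative to the perturbation. We prove this law for the zero modes of a nearly square matrix of size $N$ with i.i.d. entries. The entries need only a finite variance and a discrete sign or phase symmetry, and the matrix may be diluted to mean degree $(1+c)\log N$. In all ten Altland–Zirnbauer classes, the projection of a deterministic traceless perturbation onto the zero modes, unless it vanishes by symmetry, is asymptotically Gaussian exactly when the stable rank of the perturbation diverges. At weak coupling the perturbed eigenvalues follow the same law, provided a fixed fraction of the Hilbert–Schmidt norm of the perturbation lies on the sites carrying the zero modes. This fails at mean degree $(1-c)\log N$. At critical coupling, for traceless block-diagonal perturbations of polynomially small operator norm in the three Wigner–Dyson classes, the microscopic spectrum converges to that of Wilson random matrix theory.

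## I. Introduction

Random matrix theory describes the eigenvalues near the origin of many disordered operators in terms of symmetry alone. Exact zero modes are a special part of this spectrum, because a weak perturbation moves them on a scale of their own. Effective theories of the Wilson–Dirac operator [3] and of coupled chiral systems [4] predict that they spread like the eigenvalues of a small Gaussian matrix.

Kieburg, Mielke and Splittorff [1] explained this by a central limit theorem for matrices, valid in all ten symmetry classes [2]. They consider

$$K=A+\alpha S,$$

where $A$ has a fixed number of zero modes and $S$ is traceless with diverging stable rank $\|S\|_2^2/\|S\|^2$. They assume that the zero modes are Haar distributed relative to $S$, and ask what happens when this assumption is loosened. The question matters because local disorder rarely produces a continuous invariance.

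Corners of invariant matrices are also studied in [5,6], and [7] extends [1] to non-Hermitian perturbations, including a deformed Haar measure. The closest result we know for independent entries is due to Benigni and Cipolloni [9], following [8]. They prove joint Gaussian fluctuations for the matrix elements of a traceless observable between bulk eigenvectors of a real or complex Wigner matrix. They require a dense matrix, all moments, and stable rank at least $N^\delta$. Nguyen and Vu [10], building on [11], prove that the coordinates of the null vector of a dense subgaussian matrix are Gaussian. For sparse graphs, Gaussian eigenvector projections were obtained at degree $N^\delta$ in [12]. Invertibility and delocalisation are known at logarithmic degree [13,14], and eigenvalue universality at a random bulk energy is known for any diverging degree [15]. These works do not give the broadening of the zero modes of a sparse operator.

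Here the zero modes form the kernel of a matrix with i.i.d. entries of finite variance, invariant under a finite group of signs or phases, with mean degree at least $(1+c)\log N$. The perturbation is deterministic. We prove three results.

- **Theorem 1.** The matrix central limit theorem of [1] holds in all ten classes. Its stable rank condition is also necessary, unless the projected matrix vanishes by symmetry. Dense Gaussian entries give back the Haar case.
- **Theorem 2.** The eigenvalues of $K$ obey the Gaussian law if $\alpha(\|S\|_2+N^\epsilon\|S\|)\to0$ for some $\epsilon>0$. Here $S$ has traceless diagonal blocks, and its part on the sites of the zero modes has diverging stable rank and Hilbert–Schmidt norm comparable to $\|S\|_2$. For our operators, the coupling condition of [1] is the case $\epsilon=1/2$. The degree threshold is sharp.
- **Theorem 3.** If $\alpha\|S\|_2$ is of order one and $\alpha\|S\|=O(N^{-\epsilon})$, Wilson random matrix theory takes over. This is proved in the three Wigner–Dyson classes, for $S$ made of two traceless diagonal blocks whose rescaled Hilbert–Schmidt norms converge.

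Section II introduces the model and its scales. Section III lists the conditions, proves delocalisation, and separates the small eigenvalues from the bulk. Section IV derives Theorems 1 and 2. Section V treats sharpness and the critical coupling, and Section VI concludes.

## II. Estimates of Scales

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, with $\beta=1,2,4$ and $\Gamma=\{\pm1\},\{\pm1,\pm i\},\{\pm1,\pm i,\pm j,\pm k\}$, respectively. We write $\operatorname{tr}$ for the real part of the trace over $\mathbb F$, $\operatorname{Tr}$ for the complex trace, and $\|\cdot\|$, $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. A *standard Gaussian* matrix has independent isotropic Gaussian entries in $\mathbb F$ of mean square one.

Fix a random variable $\zeta\in\mathbb F$, not depending on $N$, with

$$\mathbb E|\zeta|^2=1,\qquad \mathbb P(\zeta=0)=0,\qquad u\zeta u'\overset{d}{=}\zeta\quad(u,u'\in\Gamma).\tag{1}$$

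The symmetry makes $\zeta$ centred, with covariance $\beta^{-1}\mathbb 1$ in $\mathbb R^\beta$. Let $X$ be the $(N-\nu)\times N$ matrix with entries

$$X_{ax}=\frac{b_{ax}\zeta_{ax}}{\sqrt d},\qquad d\le N,\qquad \liminf_{N\to\infty}\frac d{\log N}>1.\tag{2}$$

Here $\nu\ge1$ is fixed, the $\zeta_{ax}$ are copies of $\zeta$, the $b_{ax}$ are Bernoulli with mean $d/N$, and all are independent. **Assumptions (1) and (2) hold throughout**, except in the counterexample of Section V.A. The operator

$$H(X)=\begin{pmatrix}0&X^*\\X&0\end{pmatrix}\tag{3}$$

has at least $\nu$ zero modes. Let $\Psi$ be an $N\times\nu$ orthonormal frame chosen uniformly in $\ker X$. Then $\Psi^*$ plays the role of $U_2$ in [1].

The following heuristics are not used in the proofs. The first nonzero eigenvalue of $H(X)$ should be of order $1/N$, and the matrix elements of $\alpha S$ between delocalised states of order $\alpha\|S\|_2/N$. The natural small parameter is therefore $\alpha\|S\|_2$. It can be small while $\alpha\|S\|$ far exceeds the gap, so perturbation theory in operator norm is insufficient. Summing absolute values over the bulk also loses a factor $\log N$. Section III.E avoids both losses.

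## III. Preparations

### A. Symmetry Classes

Each class is described by a deterministic matrix $Y\neq0$ over $\mathbb F$, of size $N\times N'$, and an associated complex Hermitian matrix $\widehat Y$. To form complex matrices, we first replace every quaternion by its $2\times2$ representation.

| Classes | $\mathbb F$ | Symmetry of $Y$ | $\widehat Y$ | $(X',\Psi')$ | $G$ |
|---|---|---|---|---|---|
| AI, A, AII | $\mathbb R,\mathbb C,\mathbb H$ | $Y^*=Y$ | $Y$ | $(X,\Psi)$ | $(\Xi+\Xi^*)/\sqrt2$ |
| B/D, C | $\mathbb R,\mathbb H$ | $Y^*=-Y$ | $iY$ | $(X,\Psi)$ | $(\Xi-\Xi^*)/\sqrt2$ |
| BDI, AIII, CII | $\mathbb R,\mathbb C,\mathbb H$ | none | $H(Y^*)$ | independent | $\Xi$ |
| CI, DIII | $\mathbb C$ | $Y^T=\pm Y$ | $H(Y^*)$ | $(\bar X,\bar\Psi)$ | $(\Xi\pm\Xi^T)/\sqrt2$ |

In the first row we require $\operatorname{tr}Y=0$. In the third row, $X'$ is an independent $(N'-\nu')\times N'$ matrix of type (1)–(2), with $\nu'\ge1$ fixed and $N'\asymp N$, and $\Psi'$ is its frame. Elsewhere $N'=N$ and $\nu'=\nu$. The matrix $\Xi$ is standard Gaussian of size $\nu\times\nu'$, so $\widehat G$ is the Gaussian ensemble of the class.

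We take $A=H(X)$ in the first two rows and $A=H(X)\oplus(-H(X'))$ in the last two. The perturbation $S$ is any deterministic Hermitian matrix whose restriction to the column indices of $X$, and of $X'$ where present, is $\widehat Y$. Its projection onto the zero modes is

$$S_3=\widehat{\Psi^*Y\Psi'}.$$

As in [1], the symmetry class refers to $S_3$.

### B. Conditions on the Operators

The form of $A$ splits $S$ into $2\times2$ or $4\times4$ blocks. With $\alpha>0$, the conditions for Theorem 2 are

$$\text{every diagonal block of }S\text{ is traceless},\tag{4}$$

$$q=\|Y\|_2/\|Y\|\to\infty,\tag{5}$$

$$\|S\|_2=O(\|Y\|_2),\qquad \alpha\big(\|S\|_2+N^\epsilon\|S\|\big)\to0\ \text{ for some }\epsilon>0.\tag{6}$$

Constants $C,c>0$ do not depend on $N$, which is always taken large.

### C. Delocalisation and Spectral Gap

In this subsection $X$ has entries (2) and size $n_-\times n_+$, where $n_\pm-N$ are any fixed integers. Since $X^*$ is of the same type, statements about rows and columns are interchangeable.

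For $1\le k\le N$ put $\eta=k/N$ and $g(k)=\eta(H(X)^2+\eta^2)^{-1}$, with diagonal entries $g_x$. Let $N\tau_+$ and $N\tau_-$ be the sums of the $g_x$ over column and row indices, respectively. Write $c_x$ for the columns of $X$, and for a set $I$ of columns put

$$M^I=\eta\Big(\eta^2+\sum_{x\notin I}c_xc_x^*\Big)^{-1}.$$

This matrix increases with $I$, and $M^\emptyset$ is the row block of $g$. The singular value decomposition gives

$$|\tau_+-\tau_-|\le C/k,\qquad g(k)\le\max(k/k',k'/k)\,g(k').\tag{7}$$

Schur's formula and $\operatorname{rank}(M^I-M^\emptyset)\le|I|$ give

$$1/g_x=\eta+c_x^*M^{\{x\}}c_x,\qquad N^{-1}\operatorname{tr}M^I\le\tau_-+|I|/k.\tag{8}$$

For deterministic Hermitian $M$ we have $\mathbb E\,c_x^*Mc_x=N^{-1}\operatorname{tr}M$.

**Lemma 1.** Fix an integer $p\ge1$. The following hold uniformly in $k$.

(a) $\mathbb P(\min\tau_\pm\le1/s)\le C_ps^{-p}$ for $1\le s\le k$.

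(b) With probability at least $1-CN^{-c}$, $\max_xg_x\le Cd^2(1+\tau_++\tau_-)$.

(c) Let $0\le M\le N/k$ be deterministic and $\mu=N^{-1}\sum_aM_{aa}\mathbf 1\{M_{aa}\le d^{1/4}\}$. If $k\mu\ge2p$ and $1\le s\le d^{1/4}$, then

$$\mathbb P(c_1^*Mc_1\le1/s)\le C_p\big[(s\mu)^{-p}+d^{-p}\big].$$

*Proof.* (a) We may assume that $s$ is large. On the event in question, (7) gives $\tau_\pm\le C/s$. At least half of the columns then have $g_x\le C/s$, and hence $c_x^*M^{\{x\}}c_x\ge cs$. By exchangeability, all columns in $I=\{1,\dots,p\}$ have this property with conditional probability at least $3^{-p}$.

In that case $c_x^*M^Ic_x\ge cs$ for all $x\in I$, while $N^{-1}\operatorname{tr}M^I\le C_p$. These columns are independent of each other and of $M^I$. Markov's inequality bounds the probability by $(C_p/s)^p$.

(b) Fix a row $a$ and a small $\delta>0$, and let $I=\{x:|X_{ax}|\ge\delta/\sqrt d\}$. Condition on row $a$ and on the columns outside $I$. Let $c_x'$ be $c_x$ with entry $a$ set to zero. By Markov's inequality, each $x\in I$ independently satisfies

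$$c_x'^*M^Ic_x'\le(\delta N)^{-1}\operatorname{tr}M^I\tag{9}$$

with probability at least $1-\delta$. The probability that no $x\in I$ does so is at most

$$\mathbb E\,\delta^{|I|}\le\exp\big[-(1-\delta)\,\mathbb P(|\zeta|\ge\delta)\,dn_+/N\big]\le N^{-1-c},$$

by (1) and (2), if $\delta$ is small enough. Also $\mathbb P(|I|>10d)\le e^{-8d}$.

Outside these events, take $x\in I$ satisfying (9). We have $c_x^*M^\emptyset c_x\le\eta$ and $M^\emptyset\le M^I$. The triangle inequality for the form $M^\emptyset$, applied to $c_x-c_x'$, gives

$$|X_{ax}|^2g_a\le2\eta+2\delta^{-1}(\tau_-+10d/k).$$

Thus $g_a\le Cd^2(1+\tau_-)$. A union bound over rows and columns proves (b).

(c) We use characteristic functions, in the tradition of [17]. Regard $M$ as a real operator on $\mathbb R^{\beta n_-}$, and let $\gamma$ be a centred Gaussian vector with covariance $2sM$. If $\varphi$ is the characteristic function of $X_{11}$, then

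$$\mathbb E\,e^{-sc_1^*Mc_1}=\mathbb E\prod_a\varphi(\gamma_a).$$

By (1), there is $c_0>0$ such that $0\le\varphi(v)\le e^{-c_0|v|^2/N}$ for $|v|^2\le c_0d$. With $I=\{a:M_{aa}\le d^{1/4}\}$, the expectation is therefore at most

$$\mathbb E\,e^{-c_0|\gamma_I|^2/N}+\frac{c_0}N\sum_{a\in I}\mathbb E\big[|\gamma_a|^2;\,|\gamma_a|^2>c_0d\big].$$

The coordinates of $\gamma_I$ have variance at most $2\sqrt d$, so the second term is at most $C_pd^{-p}$.

The first term equals $\prod_j(1+4c_0sy_j)^{-\beta/2}$, where the $y_j$ are the eigenvalues of $M_{II}/N$. They sum to $\mu$ and satisfy $y_j\le1/k\le\mu/(2p)$. Concavity of the logarithm bounds the product by $(1+2c_0s\mu/p)^{-p}$. Markov's inequality completes the proof. ∎

We combine these estimates by induction over scales, as in proofs of local laws [16].

**Proposition 2.** For every $\delta>0$ there are a constant $C$ and events $\Omega$ with $\mathbb P(\Omega)\ge1-\delta$ such that

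$$\mathbb E[g_x(k)^8;\Omega]\le C\qquad\text{for all }x\text{ and }1\le k\le N.\tag{10}$$

The events are invariant under permuting rows or columns and under multiplying them by elements of $\Gamma$.

*Proof.* Let $k$ run over the powers of two in $[k_0,N]$, with $k_0$ large, and put $\Lambda=\min(k,d)^{1/30}$. Define

$$\Omega_k(u)=\Big\{\tau_\pm\ge\frac1{u\Lambda},\quad \frac1N\sum_xg_x^2\le(u\Lambda)^2,\quad\max_xg_x\le ud^3\Big\}.$$

By (7), $\Omega_{2k}(1)\subset\Omega_k(4)$.

Fix a column $x$, and let $M=M^{\{x\}}$ and $p=1500$. On $\Omega_k(4)$ we have $\operatorname{tr}M\le C\Lambda N$, so at most $C\Lambda d^{-1/4}N$ rows have $M_{aa}>d^{1/4}$. Since $M_{aa}\ge g_a$, the Cauchy–Schwarz inequality gives

$$\mu\ge\tau_--C\Lambda^{3/2}d^{-1/8}\ge\tau_-/2.$$

In particular $k\mu\ge k^{29/30}/8\ge2p$.

Let $1\le s\le d^{1/4}$. The event $\tau_-\le s^{-1/2}$ meets $\Omega_k(4)$ only if $s^{1/2}\le4\Lambda\le k$, and then Lemma 1(a) applies. On its complement $\mu\ge s^{-1/2}/2$, and we apply (8) and Lemma 1(c) conditionally on $M$. Together these give

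$$\mathbb P(g_x\ge s,\ \Omega_k(4))\le Cs^{-p/2}.$$

By monotonicity the probability is at most $Cs^{-p/24}$ for all $1\le s\le4d^3$, and it vanishes for larger $s$. Hence $\mathbb E[g_x^{60};\Omega_k(4)]\le C$, and likewise for rows.

Apply Lemma 1(a), Markov's inequality with this moment bound, and Lemma 1(b) to the three conditions defining $\Omega_k(1)$. We obtain

$$\mathbb P(\Omega_k(4)\setminus\Omega_k(1))\le C\Lambda^{-60}+CN^{-c}\le C(k^{-2}+d^{-2}+N^{-c}).$$

At the largest scale $g_x\le2$, so $\Omega_k(1)$ has probability $1-o(1)$ there by Lemma 1(a). There are $O(\log N)$ scales and $d\ge\log N$. Thus $\Omega=\bigcap_k\Omega_k(1)$ has probability at least $1-Ck_0^{-2}-o(1)$. Choose $k_0$ large, and extend the moment bound to all $k$ by (7). ∎

Let $\Phi$ be an orthonormal frame of fixed size $l$ in $\ker X$, with rows $\Phi_x$. Then

$$N|\Phi_x|^2\le g_x(1).\tag{11}$$

In particular $N\sum_x|\Phi_x|^4$ is tight.

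**Lemma 3.** If $X_1$ consists of a fixed number of further rows of type (2), independent of $\Phi$, then $\sqrt NX_1\Phi$ converges in distribution to a standard Gaussian matrix.

*Proof.* Given $\Phi$, the rows of $\sqrt NX_1\Phi$ are independent. Each is a sum of independent centred vectors and has the standard covariance. Separating the indices with $N|\Phi_x|^2>\sqrt d$ bounds its Lindeberg sum at level $\delta$ by

$$l\,\mathbb E\big[|\zeta|^2;|\zeta|^2>\delta^2\sqrt d\,\big]+d^{-1/2}N\sum_x|\Phi_x|^4.$$

This tends to zero in probability. ∎

**Lemma 4.** Let $s_1$ be the least of the $\min(n_-,n_+)$ singular values of $X$. Then $\lim_{\delta\to0}\limsup_N\mathbb P(s_1\le\delta/N)=0$. In particular, $X$ has full rank with probability tending to one.

*Proof.* We use the reduction to distances of [18]. Assume $n_-\le n_+$ and $\delta\le1$. Let $r_a$ be row $a$, and let $\phi^a$ be a uniform unit vector in the kernel of the other rows. Call $a$ *close* if $\sqrt N|r_a\phi^a|\le2\delta$. By Lemma 3, the expected number of close rows is at most $(C\delta+o(1))N$.

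Suppose $s_1\le\delta/N$, and let $w$ be a corresponding left singular vector. Then $N|w_a|^2\le2g_a(1)$. By (10), $N\sum_a|w_a|^4\le B$ outside an event whose probability is small for large $B$.

The rows with $|w_a|^2\ge1/(2n_-)$ carry at least half the mass of $w$. By Cauchy–Schwarz there are at least $N/(4B)$ of them. Each is close, since

$$|w_a||r_a\phi^a|=|w^*X\phi^a|\le\delta/N.$$

By Markov's inequality this has probability at most $CB\delta+o(1)$. Let $\delta\to0$ and then $B\to\infty$. ∎

### D. Averaging over a Finite Group

We return to $A$. A *site* is a row or column index of $X$, or of $X'$ when $X'$ is independent. A *sublattice* consists of all rows, or all columns, of one such matrix. A site carries $\mathbb C$, except in two cases where it carries $\mathbb C^2$. For $\mathbb F=\mathbb H$, an element $u\in\Gamma$ acts there by its $2\times2$ matrix. In classes CI and DIII, the two components belong to $X$ and $\bar X$, and $u$ acts by $\operatorname{diag}(u,\bar u)$.

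Let $\mathcal M$ be the finite group generated by permutations within sublattices and by the action of $\Gamma$ at single sites. The law of $A$ is invariant under conjugation by $\mathcal M$. Invariance under relabelling has been used for eigenvector overlaps in [19,20]. We need the following version, in which $F_{xy}$ is the block of $F$ between two sites and

$$[F]_p=\max_{x,y}\big(\mathbb E\|F_{xy}\|^p\big)^{1/p}.$$

**Lemma 5.** Let $V$ be deterministic and Hermitian, and let it satisfy (4). If the joint law of $F_1,\dots,F_p$ is invariant under conjugation by $\mathcal M$, then

$$|\mathbb E\operatorname{Tr}(F_1VF_2V\cdots F_pV)|\le C_p\|V\|_2^p\prod_i[F_i]_p.$$

*Proof.* Expand the trace over $2p$ site labels. Group the terms by their pattern, which records the sublattice of each label and which labels coincide. For a given pattern, the expectation is a fixed multilinear form in the $p$ blocks of $V$. By Hölder's inequality its coefficients are at most $C\prod_i[F_i]_p$.

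Invariance under $-1\in\Gamma$ shows that the form vanishes unless every site occurs an even number of times. If a site $x$ occurs only in one factor $V_{xx}$, invariance lets us replace that factor by its $\Gamma$-average $V_x^\circ$. Condition (4) says that $\sum_xV^\circ_x=0$ on every sublattice.

Fix the internal indices. By inclusion–exclusion, the sum over distinct sites is a bounded linear combination of unrestricted sums for coarser patterns. Each of these factors over the connected components of the multigraph whose edges are the factors of $V$. All degrees are even.

A component with one edge is an unmerged loop and contributes $\sum_xV^\circ_x=0$. A component with $e\ge2$ edges has an Euler circuit. Its sum is bounded by $\operatorname{Tr}\mathsf V^e\le\|V\|_2^e$, where $\mathsf V$ is the symmetric matrix with entries $\|V_{xy}\|_2$. ∎

### E. Secular Equation of the Small Eigenvalues

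Assume (4), and put $V=\alpha S$ and $h=\|V\|_2$. By Proposition 2 and Lemma 4, there is an $\mathcal M$-invariant event $\Omega$, of probability as close to one as we wish, on which (10) holds and $s_1\ge c/N$, for both $X$ and $X'$. In this subsection all expectations are restricted to $\Omega$.

Let $j_*=\lfloor\log_2N\rfloor$. Define spectral projections of $N|A|$ as follows: $\Pi_0$ belongs to $\{0\}$, $\Pi_1$ to $(0,2]$, $\Pi_j$ to $(2^{j-1},2^j]$ for $1<j<j_*$, and $\Pi_{j_*}$ to the remainder. Set

$$W_0=N\Pi_0,\quad W_j=\Pi_j|A|^{-1},\quad W=\sum_jW_j,\quad J=\operatorname{sign}A,\quad T_{jl}=W_j^{1/2}VW_l^{1/2}.$$

**Lemma 6.** For all $j,l,l'$,

$$\mathbb E\|T_{jl}\|\le C\big(h\,2^{-\min(j,l)/24}+\sqrt{h\|V\|}\big),\qquad \mathbb E\|T_{lj}JT_{jl'}\|\le Ch^22^{-j/6}.$$

*Proof.* We have $\|W_j\|\le CN2^{-j}$, and $W_j\le Cg(2^j)$ for $j<j_*$, where $g$ is now formed from $A$. Let $F$ be $W_j$ or $JW_j$. Then $\|F_{xy}\|^2\le\|(W_j)_{xx}\|\,\|(W_j)_{yy}\|$, so $[F]_8\le C$ by (10). For $x\ne y$, exchangeability gives

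$$\mathbb E\|F_{xy}\|^2\le CN^{-2}\,\mathbb E\operatorname{Tr}W_j^2\le C2^{-j}.$$

Interpolating between the second and eighth moments, the off-site part of $F$ has $[\,\cdot\,]_4\le C2^{-j/6}$.

The matrix $JW_j$ is an odd function of $A$, so it connects rows to columns and has no on-site part. The second claim follows by applying Lemma 5 to

$$\|T_{lj}JT_{jl'}\|_2^2=\operatorname{Tr}\big(W_lV(JW_j)VW_{l'}V(JW_j)V\big).$$

For the first claim, use $\|T_{jl}\|^4\le\operatorname{Tr}(W_jVW_lV)^2$ and split each $W$ into its on-site and off-site parts. By Lemma 5, the terms with an off-site factor contribute at most $Ch^42^{-\min(j,l)/6}$.

Both on-site parts are dominated by the diagonal matrix $\Delta_x=\|(W_j)_{xx}\|+\|(W_l)_{xx}\|$. The remaining term is therefore at most

$$\operatorname{Tr}(\Delta V)^4\le\operatorname{Tr}(\Delta^2V^2)^2\le\operatorname{Tr}\Delta^4V^4.$$

Its expectation is at most $C\operatorname{Tr}V^4\le Ch^2\|V\|^2$. ∎

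We now eliminate the bulk by a triangular congruence. It is in the spirit of the Schrieffer–Wolff transformation [21], with the ordering of scales used for paraproducts [22]. Write $n(B)$ for the number of negative eigenvalues of $B$. Fix $m\ge0$ and $0<\theta\le1/100$, and put

$$\Pi=\sum_{j\le m}\Pi_j,\qquad K_m=\Pi K\Pi,\qquad J_>=(1-\Pi)J,\qquad\chi=N^{2\theta}\sqrt{h\|V\|}.$$

**Proposition 7.** For every $z_0>0$ there are nonnegative random variables $e_1,e_2,e_3$ with

$$\mathbb E(e_1+e_2)\le C\big[2^{-\theta m}(h+Nz_0)+\chi\big],\qquad\mathbb E\,e_3\le C2^{-\theta m}h^2,\tag{12}$$

where $C$ is independent of $m$ and $z_0$, and with the following property. If all three are at most $1/10$ and $e=6e_1e_2+4e_3$, then for all real $|z|\le z_0$,

$$n(K_m+eW^{-1}-z)\le n(K-z)-n(J_>)\le n(K_m-eW^{-1}-z).\tag{13}$$

The two outer matrices act on the range of $\Pi$.

*Proof.* Define

$$L=\sum_{j>m}\sum_{l<j}T_{jl},\qquad D=\sum_{j>m}(T_{jj}-zW_j),\qquad B=W^{1/2}\Pi(K-z)\Pi W^{1/2}.$$

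The matrix $R=1+JL$ is unipotent and satisfies $\Pi R=\Pi$. Direct multiplication gives

$$W^{1/2}(K-z)W^{1/2}=R^*(B+J_>)R+D-L^*JL.\tag{14}$$

With $\omega=\sum_j2^{-\theta j}\Pi_j$, set

$$e_1=\|\omega L\omega^{-1}\|,\qquad e_2=\sup_{|z|\le z_0}\|\omega^{-1}D\omega^{-1}\|,\qquad e_3=\|\omega^{-1}L^*JL\omega^{-1}\|.$$

These are bounded, respectively, by

$$\sum_{j>m,\ l<j}2^{-\theta(j-l)}\|T_{jl}\|,\qquad\sum_{j>m}2^{2\theta j}\big(\|T_{jj}\|+z_0\|W_j\|\big),\qquad\sum_{j>m,\ l,l'<j}2^{\theta(l+l')}\|T_{lj}JT_{jl'}\|.$$

Lemma 6 and $3\theta<1/24$ give (12).

The matrix $Q=\omega R^{-1}\omega^{-1}=(1+J\omega L\omega^{-1})^{-1}$ satisfies $\|Q\|\le2$ and $\|Q-1\|\le2e_1$. For any $F$,

$$(R^{-1})^*FR^{-1}=\omega Q^*(\omega^{-1}F\omega^{-1})Q\omega.$$

By (14), $K-z$ is therefore congruent to $B\oplus(J_>+D)$ plus an error of norm at most $e$. Since $\|D\|+e<1$, the second block has $n(J_>)$ negative eigenvalues even after a shift by $\pm e$. Sylvester's law of inertia and monotonicity of eigenvalues give (13). ∎

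## IV. Central Limit Theorems for Matrices

### A. Gaussian Limit for the Rows of $\Psi$

We say that a random $n\times l$ frame $\Phi$ has *Gaussian rows* if the empirical law of the rows of $\sqrt n\,\Phi$ converges in probability to the standard Gaussian law on $\mathbb F^l$, in the Wasserstein distance of order four.

**Lemma 8.** The frame $\Psi$ has Gaussian rows.

*Proof.* We follow the sampling argument of [10,11]. Fix $p>\nu$ and write $X=(X_1\ X_0)$, where $X_1$ has $p$ columns. By Lemma 4, with probability tending to one $X_0$ is injective and $\ker X_0^*$ has dimension $p-\nu$. Let $\Phi$ be an orthonormal basis of this kernel, chosen from $X_0$ alone. By Lemma 3, $\sqrt N\Phi^*X_1$ converges to a standard Gaussian $(p-\nu)\times p$ matrix.

Let $\Psi_{[p]}$ be the first $p$ rows of $\Psi$. Then $\Phi^*X_1\Psi_{[p]}=0$, and $\Psi_{[p]}$ is injective because $X_0$ is. With probability tending to one,

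$$O_p=\Psi_{[p]}\big(\Psi_{[p]}^*\Psi_{[p]}\big)^{-1/2}$$

is therefore a uniformly chosen orthonormal basis of $\ker(\Phi^*X_1)$. It converges in distribution to a Haar frame in $\mathbb F^p$.

The matrices $N\Psi_x^*\Psi_x$ are exchangeable and average to $\mathbb 1$. Their mean square norm is tight by (11). The variance bound for sampling without replacement gives

$$(N/p)\Psi_{[p]}^*\Psi_{[p]}=\mathbb 1+O_{\mathbb P}(p^{-1/2}).$$

Let $N\to\infty$ and then $p\to\infty$. The first two rows of $\sqrt p\,O_p$, and hence those of $\sqrt N\Psi$, converge to independent standard Gaussian vectors. By exchangeability, the empirical law converges weakly in probability. Equations (10) and (11) make its sixteenth moment tight, which gives convergence of order four. ∎

### B. Gaussian Limit of $S_3$ in the Ten Classes

Let $Z^0$ be an independent standard Gaussian $N\times\nu$ matrix. Optimal transport between two uniform measures on $N$ points is attained by a permutation. By Lemma 8, there is thus a random permutation matrix $P$ such that

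$$N^{-1}\sum_x\big|\sqrt N\Psi_x-(PZ^0)_x\big|^4\to0\quad\text{in probability}.$$

Take $U$ uniform on $\mathcal M$ and independent of everything else. Replace $(X,\Psi)$ by its image under $U$, which has the same law, and set $Z=UPZ^0$. Since $UP$ is uniform and independent of the original variables, $Z$ is standard Gaussian and independent of the singular values of $X$. The joint law of $(\Psi,Z)$ is now $\mathcal M$-invariant. Define $Z'$ as $Z$, as $\bar Z$, or by an independent construction, according to the table.

Put $E=\sqrt N\Psi-Z$ and $E'=\sqrt{N'}\Psi'-Z'$. There are $\delta_N\to0$ and invariant events, of probability tending to one, on which the empirical fourth moments of their rows are at most $\delta_N^4$. Let $\mathbf E,\mathbf Z$ be the complex forms of $E,Z$, or of $E\oplus E'$, $Z\oplus Z'$ in the last two rows of the table.

Restricted to these events, $[\mathbf E\mathbf E^*]_2\le C\delta_N^2$ by exchangeability, and $[\mathbf Z\mathbf Z^*]_2\le C$. Lemma 5 with $p=2$ and $V=\widehat Y\oplus0$ gives, with the same restriction,

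$$\mathbb E\|\mathbf E^*\widehat Y\mathbf Z\|_2^2+\mathbb E\|\mathbf E^*\widehat Y\mathbf E\|_2^2\le C\delta_N^2\|Y\|_2^2.$$

Consequently, with no condition on $q$,

$$\sqrt{NN'}\,\Psi^*Y\Psi'=Z^*YZ'+o_{\mathbb P}(\|Y\|_2).\tag{15}$$

Let $\Theta\ne0$ be a fixed $\nu\times\nu'$ matrix with the symmetry of $Y$. The variable $\operatorname{tr}(\Theta^*Z^*YZ')/\|Y\|_2$ is a centred quadratic form in real Gaussian variables of variance $1/\beta$.

The real-linear map $Z'\mapsto YZ'\Theta^*$ has singular values $s_i(Y)s_j(\Theta)$, each with multiplicity $\beta$. When $Z'$ is $Z$ or $\bar Z$, the resulting map of $Z$ is symmetric, and the form has variance $2\|\Theta\|_2^2/\beta$. When $Z'$ is independent, the variance is $\|\Theta\|_2^2/\beta$. In every class this equals the variance of $\operatorname{tr}(\Theta^*G)$.

After diagonalisation the form is $\sum_i\lambda_i(\gamma_i^2-1)$, with independent standard real Gaussians $\gamma_i$ and $\max_i|\lambda_i|\asymp1/q$. If $q\to\infty$, Lyapunov's theorem gives a Gaussian limit. Conversely, all moments of the form are bounded, so a Gaussian limit forces its fourth cumulant $48\sum_i\lambda_i^4$ to tend to zero. This implies $q\to\infty$. With (15) and the Cramér–Wold device, we have proved the main result.

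**Theorem 1.** Assume (1) and (2). Let $Y$ be deterministic and as in Section III.A, in any of the ten classes. If $\|Y\|_2/\|Y\|\to\infty$, then

$$\frac{\sqrt{NN'}}{\|Y\|_2}\,S_3\longrightarrow\widehat G\qquad\text{in distribution}.$$

The converse also holds, except in classes B/D and DIII with $\nu=1$, where both sides vanish identically.

For Gaussian $\zeta$ and $d=N$, the frames are Haar distributed and the first statement is the central limit theorem of [1]. In classes CI and DIII our variance corresponds, in the variables of [1], to the weight $\exp(-\operatorname{Tr}S'^2/8)$. The factor $1/8$ is absent from the formula printed there.

### C. Gaussian Limit for the Broadened Eigenvalues

Assume (4)–(6) and put $t=\alpha\|Y\|_2/\sqrt{NN'}$, so that $Nt\asymp h\to0$. Apply Proposition 7 with $m=0$, $\theta=\min(1/100,\epsilon/8)$ and $z_0=\rho t$, for fixed $\rho$.

By (6), $\chi^2=hN^{4\theta}\|V\|=o(h)$. Hence (12) gives

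$$e=O_{\mathbb P}\big((h+\chi)^2\big)=o_{\mathbb P}(h).$$

On the range of $\Pi_0$ we have $K_0=\alpha S_3$ and $W^{-1}=1/N$. By (13), the counting functions of $K/t$ and $\alpha S_3/t$ agree on $[-\rho,\rho]$, up to an additive constant and a shift $o_{\mathbb P}(1)$ of the argument. Since $\rho$ is arbitrary, Theorem 1 yields the following.

**Theorem 2.** Assume (1), (2) and (4)–(6), in any of the ten classes. Let $n_0$ be the size of $\widehat G$ and $t=\alpha\|Y\|_2/\sqrt{NN'}$. The $n_0$ eigenvalues of $K/t$ nearest to zero, in increasing order, converge jointly in distribution to the eigenvalues of $\widehat G$. The least modulus of the remaining eigenvalues of $K/t$ tends to infinity in probability.

## V. Scaling and Application

### A. Range of Validity

The coupling condition of [1] is $\alpha\|S\|\sqrt{\operatorname{Tr}(A')^{-2}/N}\to0$, where $A'$ is the nonzero part of $A$. Here $\operatorname{Tr}(A')^{-2}$ is of order $N^2$ in probability. The upper bound follows from Lemma 4 and (10). The lower bound follows from $\tau_-\le kN^{-2}\operatorname{tr}(XX^*)^{-1}$ and Lemma 1(a) with $s=k$ fixed and large. The condition of [1] therefore reads $\alpha\sqrt N\|S\|\to0$, which implies the coupling condition in (6).

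The threshold in (2) cannot be lowered. Suppose $d\le(1-c)\log N$. The columns of $X$ then vanish independently, each with probability at least $N^{-1+c/2}$. Choose $S$ satisfying (4)–(6) and supported on half of the column sites. The number of vanishing columns in the other half diverges in probability, and each gives an exact zero mode of $K$. The conclusion of Theorem 2 fails.

As an example within the range, take $\zeta=\pm1$ and $d=2\log N$. Let $S=Y\oplus0$, where $Y$ is nearest-neighbour hopping on a ring of $N$ sites. If $\alpha\sqrt N\to0$, the zero modes broaden into a $\nu\times\nu$ GOE on the scale $\alpha\sqrt{2/N}$.

### B. The Critical Coupling

Consider class AI, A or AII. Let $S=Y_+\oplus Y_-$, where $Y_+$ and $Y_-$ are deterministic traceless Hermitian matrices over $\mathbb F$, of sizes $N$ and $N-\nu$. In place of (5) and (6), assume

$$\alpha\|Y_\pm\|_2\to\kappa_\pm\in[0,\infty),\qquad\alpha\|S\|=O(N^{-\epsilon})\ \text{ for some }\epsilon>0.\tag{16}$$

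We use the Gaussian hard edge limit [23]. If $\Xi$ is standard Gaussian of size $p\times(p+\nu)$, any fixed number of the smallest singular values of $\sqrt p\,\Xi$ converge jointly as $p\to\infty$. The limits $0<\xi_1<\xi_2<\cdots$ have atomless laws, and $\xi_j\to\infty$ almost surely.

*Step 1: low-lying singular vectors.* Write $Xv_j=s_ju_j$ with $s_1\le s_2\le\cdots$, choosing the singular vectors uniformly among the admissible choices. Fix $l$. We claim that $(Ns_j)_{j\le l}$ converges in distribution to $(\xi_j)_{j\le l}$, and that the frames

$$\Phi_+=(\Psi,v_1,\dots,v_l),\qquad\Phi_-=(u_1,\dots,u_l)$$

have Gaussian rows. We sample the pseudoinverse $X^+$, as in [11].

Let $X_1$ be the first $p$ rows of $X$, and let $\Phi$ be a uniform orthonormal basis of the kernel of the other rows. By Lemma 3, $\Xi_N=\sqrt NX_1\Phi$ converges to $\Xi$. Column $a$ of $X^+$ is the shortest solution $y_a$ of $Xy=e_a$. Hence the first $p$ columns of $X^+$ form $\sqrt N\Phi\,\Xi_N^+$.

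The matrices $y_ay_a^*$ are exchangeable, and $|y_a|^2=(XX^*)^{-1}_{aa}\le CNg_a(1)$ on $\Omega$. The sampling bound gives

$$\big\|N^{-2}X^+(X^+)^*-p^{-1}\Phi\,\Xi_N^+(\Xi_N^+)^*\Phi^*\big\|_2=O_{\mathbb P}(p^{-1/2}).$$

Let $N\to\infty$ and then $p\to\infty$. It follows that $Ns_j-\sqrt p\,s_j(\Xi_N)\to0$ in probability. Since the $\xi_j$ are distinct, also $|v_j-\Phi v_j(\Xi_N)|\to0$ for suitable phases.

Thus $\Phi_+$ is close in norm to $\Phi O$ for some isometry $O$. By Lemma 8 with $\nu+p$ in place of $\nu$, the frame $\Phi$ has Gaussian rows. So does $\Phi O$, uniformly in $O$.

The first $p$ entries of $\sqrt{N/p}\,u_j$ form the vector $Ns_j\,p^{-1/2}(\Xi_N^+)^*\Phi^*v_j$, which is close to $u_j(\Xi_N)$. The left singular vectors of $\Xi$ are Haar distributed up to phases. The empirical law of the first $p$ rows of $\sqrt N\Phi_-$ is therefore asymptotically Gaussian, and by exchangeability it approximates the empirical law of all rows.

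This proves weak convergence for both frames. Each coordinate $w_x$ of $u_j$ or $v_j$ satisfies $N|w_x|^2\le(1+N^2s_j^2)g_x(1)$, so (10) gives convergence of order four.

*Step 2: the truncated operator.* The derivation of (15) used only Gaussian rows and $\mathcal M$-invariance, so it applies to $\Phi_\pm$. It produces Gaussian matrices that are independent of each other and of the $s_j$. If $\kappa_\pm>0$, the stable rank of $Y_\pm$ diverges by (16). Hence the compression of $NK$ to the span of $\Phi_+\oplus\Phi_-$ converges in distribution to

$$\begin{pmatrix}\kappa_+G_+&\Sigma^*\\\Sigma&\kappa_-G_-\end{pmatrix},\qquad\Sigma=\big(0_{l\times\nu}\ \ \operatorname{diag}(\xi_1,\dots,\xi_l)\big).$$

Here $G_+$, $G_-$ and $\Sigma$ are independent, and $G_\pm$ are as in the first row of the table. Taking $l$ large and keeping the indices with $\xi_j\le2^m$, we find that the spectrum of $NK_m$ converges for every fixed $m$. Its limit depends only on $\beta,\nu,\kappa_\pm$ and $m$.

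*Step 3: removing the truncation.* Apply Proposition 7 with $z_0=\rho/N$ and $\theta=\min(1/100,\epsilon/8)$, so that $\chi\to0$. Put $T=\sum_{j,l}T_{jl}$ and $m'=\lfloor\theta m/8\rfloor$. By (12) and Lemma 6, the following hold with probability tending to one as $N\to\infty$ and then $m\to\infty$:

- (13) holds with $e\le2^{-\theta m/2}$;
- $\|\Pi T\Pi\|\le m^3$;
- the compression of $T$ to the scales $m'<j\le m$ has norm at most $1/4$.

Let $|s|\le e$, and let $\phi$ be a unit eigenvector of $K_m+sW^{-1}$ on the range of $\Pi$, with eigenvalue $|\lambda|\le(\rho+1)/N$. Then $y=W^{-1/2}\phi$ solves

$$\Pi(J+T-\lambda W+s)y=0.$$

Split $y=y_1+y_2$ into the scales $j\le m'$ and $j>m'$. We have $|y_1|^2\le2^{m'}/N$. On the scales $m'<j\le m$, the compression of the matrix above differs from $J$ by at most $1/2$ in norm. Hence $|y_2|\le2m^3|y_1|$, and the Hellmann–Feynman formula gives

$$N\,\frac{d\lambda}{ds}=N|y|^2\le5m^62^{m'}.$$

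The terms $\pm eW^{-1}$ in (13) thus move the rescaled eigenvalues in the window by at most $\delta_m=5m^62^{m'-\theta m/2}$, which tends to zero. The counting functions of $NK$ and $NK_m$ agree on $[-\rho,\rho]$, up to an additive constant and a shift $\delta_m$.

Taking $m$ large and fixed shows that the number of eigenvalues of $NK$ in the window is tight. For Lipschitz $f$ supported inside the window, $|\operatorname{Tr}f(NK)-\operatorname{Tr}f(NK_m)|$ is at most $C_f\delta_m$ times this number. Together with Step 2, this shows that every such statistic converges in distribution, with a limit depending only on $\beta,\nu,\kappa_\pm$.

Finally, consider the massless Hermitian Wilson model [3]. There $\sqrt NX$ is standard Gaussian and $\alpha Y_\pm=\kappa_\pm G_\pm/N$, with independent Gaussian matrices $G_\pm$ of full size. Subtracting their traces changes $NK$ by $O_{\mathbb P}(N^{-1/2})$ in norm, and the resulting blocks satisfy (16) almost surely. The argument therefore applies conditionally on $G_\pm$, and we arrive at the last result.

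**Theorem 3.** Assume (1), (2) and (16), with $S=Y_+\oplus Y_-$ as above, in class AI, A or AII. The point process of eigenvalues of $NK$ converges in distribution. Its limit depends only on $\beta,\nu,\kappa_+,\kappa_-$ and equals the microscopic limit of the Wilson random matrix model with these parameters.

## VI. Conclusion

For the operators considered here, Gaussian broadening of zero modes does not need Haar invariance. Independent entries with finite variance and a finite gauge symmetry suffice, in all ten classes and down to the degree at which empty columns create localised zero modes. Under (16), in the Wigner–Dyson classes, the same estimates reach the coupling at which the zero modes mix with the bulk.

The proofs use identically distributed entries and a fixed number of zero modes. Disorder with the geometry of a finite-dimensional lattice is not exchangeable and remains outside these results.
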